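# Stability of Damped Expectation Propagation on Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) is usually run with damping, and the amount of damping is found by trial and error. We determine how much is needed for local convergence when the prior is Gaussian and there are $n$ one-dimensional log-concave likelihoods. For parallel updates, the largest step size that works for all such models is $(2+o(1))/\ln n$. For sequential updates in a fixed order it is $\Theta(1/\ln n)$. If the site to update is drawn at random, the step size $1/5$ always works. The guarantees are independent of the dimension, the prior and the design, and they require no smoothness. Probit models attain both logarithmic thresholds.

## 1 Introduction

Expectation propagation (Opper & Winther, 2000; Minka, 2001) is a standard method of approximate inference for Gaussian process classification and generalized linear models. It fits a Gaussian to a posterior of the form

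$$\pi(w)\propto \mathcal N(w;\mu_0,\Sigma_0)\prod_{i=1}^n t_i(a_i^\top w),\qquad w\in\mathbb R^p. \tag{1.1}$$

In many applications the *sites* $t_i$ are log-concave. Probit, logistic, Laplace and truncation factors are examples.

EP keeps one Gaussian factor per site and refits these factors by moment matching. The factors can be refitted simultaneously (*Jacobi*, or parallel EP) or one after another (*Gauss–Seidel*, GS, or sequential EP). To suppress oscillations, each factor is moved only a fraction $\omega$ of the way to its new value (Minka & Lafferty, 2002; Heskes & Zoeter, 2002). This step size is chosen heuristically (Vehtari et al., 2020; So & Turner, 2024).

The theory behind this practice is limited. Rasmussen & Williams (2006, §3.6) record Csató's conjecture that log-concavity makes EP converge. Seeger & Nickisch (2011) point out that neither schedule has a convergence proof. Like Heskes & Zoeter (2002) and Opper & Winther (2005), they obtain guarantees by changing to a double-loop algorithm. The closest analysis of EP itself is by Dehaene & Barthelmé (2018). For smooth sites in a large-data limit, they relate EP to Newton's method and find invariant regions, but leave convergence inside those regions open. It is not clear in advance that damping must help, since Gaussian belief propagation can be unstable at every step size (Watanabe, 2026).

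We consider three questions about log-concave models of the form (1.1):

- Can every fixed point of EP be stabilized by damping?
- How small must the step size be in the worst case?
- How does the answer depend on the order of the updates?

**Contributions.** The answer to the first question is yes. Table 1 answers the other two, with sufficient conditions in §3 and matching examples in §4. A step size of order $1/\ln n$ is enough for either deterministic schedule, which is far larger than the step $1/n$ obtained by averaging the $n$ single-site updates. Sequential EP is often regarded as the safer schedule, but its worst-case threshold has the same order. Sampling the sites removes the dependence on $n$, even when $n/\ln n$ of them are updated at once. All our results concern convergence near a fixed point.

*Table 1: The largest step size below which every fixed point of every log-concave model with $n$ sites is stable.*

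| Schedule | Critical step size | Sufficiency | Necessity |
|---|---|---|---|
| Jacobi | $(2+o(1))/\ln n$ | Theorem 3.1 | Theorem 4.1 |
| Gauss–Seidel | $\Theta(1/\ln n)$ | Theorem 3.2 | Theorem 4.2 |
| Random batch of $m$ sites | $\Theta(\min\{1,\,n/(m\ln n)\})$ | Theorem 3.1 | Theorem 4.1 |
| One random site | between $1/5$ and $1/2+o(1)$ | Theorem 3.1 | Theorem 4.3 |

## 2 Preliminaries

Throughout, $n\ge2$, $\Sigma_0\succ0$ and $a_i\ne0$. Each $t_i:\mathbb R\to[0,\infty)$ is log-concave and positive on some open interval. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. In a *probit model*, each $t_i$ is $\Phi$ composed with an affine map. Matrix norms are spectral norms.

**Damped EP.** The state of EP is a list of quadratic polynomials $g_1,\dots,g_n$, taken modulo constants. They define the Gaussian

$$q(w)\propto\mathcal N(w;\mu_0,\Sigma_0)\exp\Big(\sum_i g_i(a_i^\top w)\Big).$$

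Let $q_i$ be the density of $a_i^\top w$ under $q$. The *cavity* is $q_{\setminus i}\propto q_ie^{-g_i}$, and the *tilted density* is $f_i\propto q_{\setminus i}t_i$. Let $\hat q_i$ be the Gaussian with the mean and variance of $f_i$. Updating site $i$ with step size $\omega\in(0,1]$ means

$$g_i\leftarrow(1-\omega)g_i+\omega\ln(\hat q_i/q_{\setminus i}). \tag{2.1}$$

A *fixed point* is a state at which $q$ and all cavities are proper and $\hat q_i=q_i$ for all $i$.

**Schedules.** A GS step applies (2.1) to $i=1,\dots,n$ in turn, recomputing $q$ each time. An *$m$-batch* step draws a fresh uniformly random set of $m$ sites and updates them simultaneously. Jacobi is the case $m=n$.

**Linearization.** EP is equivariant under affine changes of variables. At a given fixed point we may therefore assume that $q=\mathcal N(0,I)$ and $\|a_i\|=1$. Each $f_i$ then has mean $0$ and variance $1$. Put $d_i=-g_i''$. Cavity $i$ has precision $1-d_i>0$, and

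$$\sum_i d_ia_ia_i^\top=I-\Sigma_0^{-1}\prec I. \tag{2.2}$$

Let $h(s)=(s,(s^2-1)/\sqrt2)^\top$, and perturb $g_i$ to $g_i+u_i^\top h$ with $u_i\in\mathbb R^2$. Define the $2\times2$ matrices

$$C_i=\mathrm{Cov}_{f_i}(h),\qquad K_i=C_i-I=\begin{bmatrix}0&\kappa_3/\sqrt2\\ \kappa_3/\sqrt2&\kappa_4/2\end{bmatrix},\qquad G_{ij}=\begin{bmatrix}a_i^\top a_j&0\\0&(a_i^\top a_j)^2\end{bmatrix},$$

where $\kappa_3$ and $\kappa_4$ are the third and fourth cumulants of $f_i$. Let $C$, $K$ and $D$ be block diagonal with blocks $C_i$, $K_i$ and $d_iI_2$. These three matrices commute. Write $H=G-I=L+L^\top$, with $L$ strictly lower block triangular.

**Lemma 2.1 (linearization).** *Let $P$ be the coordinate projection onto a set of sites. Updating these sites simultaneously has the linearization*

$$u\leftarrow u+\omega P(KHu-u). \tag{2.3}$$

We call a fixed point *stable* if the linearized schedule satisfies $\mathbb E\|u^{(k)}\|^2\le Ar^k\|u^{(0)}\|^2$ for some $A<\infty$ and $r<1$.

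**Lemma 2.2 (local convergence).** *Started near a stable fixed point, Jacobi and GS EP converge to it linearly. For random batches the same holds with probability tending to one as the initial state tends to the fixed point.*

Both lemmas are proved in Appendix A. For the deterministic schedules, define

$$\chi(\lambda,\eta)=\det\big((\lambda-1+\omega)I-\omega K(\eta L+L^\top)\big). \tag{2.4}$$

A linearized GS step satisfies $u^+=(1-\omega)u+\omega K(Lu^++L^\top u)$. Hence the characteristic polynomial is $\chi(\lambda,1)$ for Jacobi and $\chi(\lambda,\lambda)$ for GS. This is a classical relation between the two schedules, written in the form of Zhang & Yu (2020, Theorem 2.3). Stability means that all roots lie in the open unit disk.

The *critical step size* of a schedule is the supremum of all $\bar\omega\le1$ such that every fixed point of every model with $n$ sites is stable for every $\omega\le\bar\omega$. We denote it by $\omega_m(n)$ for $m$-batches and by $\omega_{\rm GS}(n)$ for GS.

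## 3 Stability conditions

The matrices $K$ and $H$ are both indefinite in general, so $KH$ can have complex eigenvalues. We bound the two factors separately and then combine the bounds. Proofs are in Appendix B.

**Lemma 3.1 (sites).** *There are a universal constant $c_0>0$ and a universal sequence $\ell_n=(1+o(1))\ln n$ such that, at every fixed point:*

*(a) $d_i\ge0$ and $K_i\preceq d_iC_i$;*

*(b) $c_0I\preceq C_i\prec5I$;*

*(c) $\|K_i\|\le\ell_nd_i+1/n$, and $K_i=0$ if $d_i=0$.*

**Lemma 3.2 (coupling).** *We have $G\succeq0$, $\|G\|\le n$ and $\|G^{1/2}DG^{1/2}\|<1$.*

The same numbers $d_i$ appear in both lemmas. A site reacts strongly to its cavity only if it supplies a large share of the precision, and these shares are limited by (2.2). The next lemma turns this into a dissipation inequality, in the manner of Popov's criterion in control theory.

Sites with $d_i=0$ contribute only factors $\lambda-1+\omega$ to (2.4). We delete their rows and columns in every statement involving the auxiliary vector $x$ below, so that $D\succ0$. Lemma 3.2 remains true after the deletion. Define

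$$M=2DC-K\succ0,\qquad S=C(DC-K)\succeq0.$$

**Lemma 3.3 (dissipation).** *For a complex vector $x\neq0$, let $\delta=HKx-x$. Then $\delta\ne0$ and*

$$\operatorname{Re}\,x^*M\delta\le-x^*Sx-\delta^*D\delta. \tag{3.1}$$

*In particular, all eigenvalues of $HK-I$ have negative real part.*

**Theorem 3.1 (Jacobi and random batches).** *Let $\beta=(m-1)/(n-1)$ and $\Lambda_n=\ell_n+1$. Every fixed point is stable under $m$-batch updates if*

$$\omega\beta\Lambda_n\le(2-\omega)(1-5\omega). \tag{3.2}$$

*This holds whenever $\omega\le2/(11+\beta\Lambda_n)$. For $m=1$ it holds whenever $\omega\le1/5$.*

**Theorem 3.2 (Gauss–Seidel).** *There is a universal constant $c_1>0$ such that every fixed point is stable under GS updates, in any fixed order, if $\omega\le c_1/\ln n$.*

Each site can also compute a safe step size of its own, from its share of the precision and its tilted skewness and kurtosis.

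**Theorem 3.3 (site-wise step sizes).** *A fixed point is stable under Jacobi updates with step sizes $\omega_i\in(0,1]$ if $\omega_i<2d_i/(2d_i+\|K_i\|)$ for every site with $d_i>0$.*

## 4 Optimal step sizes

We now show that the logarithms in §3 are necessary. They come from *weak* sites, which cut off a far tail of their cavity. A weak site with precision share $d$ has $\kappa_4/2\sim-d\ln(1/d)$. Thus $n$ of them can produce negative feedback of total strength $\ln n$ while respecting (2.2). Proofs are in Appendix C.

**Theorem 4.1 (Jacobi and random batches).** *For all large $n$ there is a probit model with $p=1$ and $n$ sites that has a fixed point which is unstable under $m$-batch updates whenever*

$$\omega\ge(2+o(1))\frac{n}{m\ln n}.$$

*The $o(1)$ term depends only on $n$.*

That instability is an overshoot. GS updates need a different mechanism. A long run of weak sites acts almost as a projection, and runs whose directions trace a small loop rotate the perturbation with very little loss. This is a geometric phase in the sense of Berry (1984). A few sites with positive excess kurtosis then amplify the rotating mode.

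**Theorem 4.2 (Gauss–Seidel).** *There are constants $\omega_0,c_2>0$ with the following property. For every $\omega\le\omega_0$, some probit model with $p=3$ and at most $e^{c_2/\omega}$ sites has a fixed point at which $\chi(\lambda,\lambda)$ has a root with $|\lambda|>1$.*

Sampling one site at a time does not remove the need for damping.

**Theorem 4.3 (one random site).** *For every $\omega>1/2$ and all large $n$, some log-concave model with $p=1$ and $n$ sites has a fixed point that is not stable under $1$-batch updates.*

Adding constant sites does not affect GS stability. Sections 3 and 4 therefore give the entries of Table 1.

**Corollary 4.1.** *As $n\to\infty$,*

$$\omega_n(n)=\frac{2+o(1)}{\ln n},\qquad \omega_{\rm GS}(n)=\Theta\Big(\frac1{\ln n}\Big),\qquad \frac15\le\omega_1(n)\le\frac12+o(1).$$

*Moreover, $\omega_m(n)=\Theta(\min\{1,n/(m\ln n)\})$ uniformly in $m$. If $m\ln n/n\to\infty$, then $\omega_m(n)\sim2n/(m\ln n)$.*

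## 5 Conclusions

We have determined the worst-case amount of damping that EP needs for local convergence on log-concave models with one-dimensional sites. Both deterministic schedules need a step size of order $1/\ln n$, and for Jacobi updates the leading constant is $2$. Random sampling allows a constant step size.

The exact constants for GS and for single random sites remain open. Our proofs do not cover reshuffling the sites before each sweep, sites of higher dimension, or convergence from an arbitrary initial state.

## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

The update is smooth near a fixed point, because the cavities are proper and log-concave functions grow at most exponentially. We work to first order in $u$ and ignore additive constants in log-densities.

The change in $\ln q$ is $\sum_ju_j^\top h(a_j^\top w)$. The change in $\ln q_i(s)$ is its conditional expectation given $a_i^\top w=s$. Under $\mathcal N(0,I)$,

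$$\mathbb E[h(a_j^\top w)\mid a_i^\top w=s]=G_{ij}h(s).$$

This is Mehler's formula; the same powers of correlations appear in Opper et al. (2013). So $\ln q_{\setminus i}$ changes by $(Hu)_i^\top h$, and $\mathbb E_{f_i}h$ changes by $C_i(Hu)_i$.

Since $h$ has covariance $I$ under $\mathcal N(0,1)$, the change in $\ln\hat q_i$ is $(C_i(Hu)_i)^\top h$. Subtracting the change in the cavity leaves the coefficient vector $K_i(Hu)_i$, which gives (2.3). ∎

### A.2 Proof of Lemma 2.2

For the linearized iteration started at $u$, set $V(u)=\sum_{k\ge0}\mathbb E\|u^{(k)}\|^2$. This is a positive definite quadratic form, and $\mathbb EV(u^{(1)})=V(u)-\|u\|^2$.

A step of EP applies one of finitely many smooth maps. Hence EP itself satisfies $\mathbb EV(u^+)\le rV(u)$, with $r<1$, on some set $\{V<\epsilon\}$. The process $r^{-k}V(u^{(k)})$, stopped on leaving this set, is a nonnegative supermartingale. It is therefore almost surely bounded, and the probability of leaving is at most $V(u^{(0)})/\epsilon$. ∎

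## B Proofs in Section 3

We use three known facts about a real random variable $X$ with mean zero and log-concave density $f$.

- **(F1)** If $f(s)e^{cs^2/2}$ is log-concave with $c>0$, then $\mathbb EX^2\le1/c$ (Brascamp & Lieb, 1976). Applying this to the exponential tilts of $f$ gives $\Pr(|X|>z)\le2e^{-cz^2/2}$.
- **(F2)** If $\mathbb EX^2=1$, then $f\le1$ (Lovász & Vempala, 2007, Lemma 5.5).
- **(F3)** If $\mathbb EX^2=1$, then $\mathbb EX^4\le9$, the value for the centered exponential law (Eitan, 2024).

### B.1 Proof of Lemma 3.1: sites

Drop the index $i$ and let $X\sim f$. On its support, $f(s)=\exp(-(1-d)s^2/2-U(s))$ with $U$ convex.

**Part (a).** The bound is a relative of the improved Poincaré inequality of Cordero-Erausquin et al. (2004). For quadratics it has a direct proof.

Let $Q=y^\top h$ with $y\in\mathbb R^2$. Take an independent copy $X'$ of $X$, and set $Y=(X+X')/2$ and $Z=(X-X')/\sqrt2$. Since $Q$ is quadratic, $Q(X)-Q(X')=\sqrt2\,ZQ'(Y)$.

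Given $Y$, the density of $Z$ is even and equals $e^{-(1-d)z^2/2}$ times a log-concave function. By (F1),

$$y^\top Cy=\mathbb E[Z^2Q'(Y)^2]\le\frac{\mathbb E(y_1+\sqrt2y_2Y)^2}{1-d}=\frac{\|y\|^2}{1-d}.$$

Thus $(1-d)C\preceq I$, which is $K\preceq dC$. Since $C_{11}=1$, it also gives $d\ge0$.

**Part (b).** By (F3), $\operatorname{tr}C=1+(\mathbb EX^4-1)/2\le5$. Also $\det C=\frac12\mathbb E(X^2-\kappa_3X-1)^2$.

A monic quadratic has modulus at most $1/32$ on a set of length at most $1/2$. By (F2), $\det C\ge2^{-12}$. So (b) holds with $c_0=2^{-12}/5$.

**Part (c).** Let $F$ be the distribution function of $X$, and define

$$r(s)=f(s)-(1-d)\int_s^\infty yf(y)\,dy.$$

The integral is $f$ times the Stein kernel of $X$. It is nonnegative because $\mathbb EX=0$, so $r\le f$.

Outside the support, $r=0$. Inside, $r'=-U'f$ almost everywhere, and the limits of $r$ at both ends are those of $f$, hence nonnegative. Since $U'$ is nondecreasing, integrating from the left end gives $r(s)\ge-U'(s)F(s)$. Therefore

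$$(r/F)'=-f\,(U'F+r)/F^2\le0.$$

So $r/F$ is nonincreasing where $F>0$, and $r\ge0$.

Integration by parts gives $\int s^kr=\mathbb EX^k-(1-d)\mathbb EX^{k+2}/(k+1)$. For $k=0,1,2$ this reads

$$\int r=d,\qquad\int sr=-\frac{(1-d)\kappa_3}2,\qquad J:=\int s^2r=d-\frac{(1-d)\kappa_4}3. \tag{B.1}$$

If $d=0$, then $r=0$ almost everywhere and $K=0$.

Now fix $\epsilon\in(0,1]$, put $z^2=(2+\epsilon)\ln(1/d)$, and let $d\to0$. The following estimates are uniform in $f$. On $[\sqrt z,z]$ we have $F\ge1-1/z$, the function $s^2$ increases, and $r/F$ does not increase. Chebyshev's integral inequality gives

$$\int_{\sqrt z}^zs^2r\le\int_{\sqrt z}^zs^2\frac rF\le\frac{z^2+z^{3/2}+z}{3(1-1/z)}\int_{\sqrt z}^zr.$$

Replacing $X$ by $-X$ reflects $r$, so the same bound holds on $[-z,-\sqrt z]$. The region $|s|\le\sqrt z$ contributes at most $zd$ to $J$. The region $|s|>z$ contributes at most $\mathbb E[X^2;|X|>z]$, which is $o(d)$ by (F1). Hence $J\le(1+o(1))z^2d/3$.

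By (B.1) and Cauchy–Schwarz,

$$|\kappa_4|/2\le(1+\epsilon/2+o(1))\,d\ln(1/d),\qquad|\kappa_3|=O\big(d\sqrt{\ln(1/d)}\big).$$

Since $\|K\|\le4$ by (b), there is a constant $A_\epsilon\ge0$ such that

$$\|K\|\le d\big((1+\epsilon)\ln(1/d)+A_\epsilon\big)\quad\text{for all }d\in(0,1).$$

Finally, $d\ln(1/d)\le d\ln n+1/(en)$. So (c) holds with $\ell_n=\inf_{0<\epsilon\le1}\big((1+\epsilon)\ln n+A_\epsilon\big)$. ∎

### B.2 Proof of Lemma 3.2: coupling

After reordering coordinates, $G$ is the direct sum of the Gram matrices of the unit vectors $a_i$ and of the unit vectors $a_i\otimes a_i$. So $G\succeq0$ and $\|G\|\le n$.

Let $\varrho=\|\sum_id_ia_ia_i^\top\|$, which is less than $1$ by (2.2). The first summand of $D^{1/2}GD^{1/2}$ has norm $\varrho$. The second has the same eigenvalues as the nonnegative matrix with entries $(a_i^\top a_j)^2d_j$, whose row sums are at most $\varrho$. Thus $\|G^{1/2}DG^{1/2}\|=\|D^{1/2}GD^{1/2}\|\le\varrho$. ∎

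### B.3 Proof of Lemma 3.3: dissipation

Let $u=Kx$, so that $Gu=Cx+\delta$. Expanding gives

$$u^*Gu-(Gu)^*D(Gu)=-x^*Sx-\operatorname{Re}\,x^*M\delta-\delta^*D\delta.$$

The left side is at least $(1-\varrho)u^*Gu\ge0$, which proves (3.1).

If $\delta=0$, the right side is nonpositive. Then $Gu=0$, so $Cx=0$ and $x=0$. Finally, if $\delta=\zeta x$ with $x\ne0$, then (3.1) gives $(\operatorname{Re}\zeta)\,x^*Mx<0$. ∎

### B.4 Proof of Theorem 3.1: Jacobi and random batches

We first study the auxiliary iteration $x^+=x+\omega P\delta$, where $\delta=HKx-x$. Put

$$\gamma=\frac1{5(2-\omega)},\qquad\sigma=\frac15-\omega,\qquad\Psi(x)=x^\top Mx+\gamma\,x^\top(KHK-K)x.$$

Condition (3.2) says that $\gamma\omega\beta\Lambda_n\le\sigma$. In particular, $\sigma\ge0$.

**Positivity.** We have $\Psi(x)=x^\top(M-\gamma KC)x+\gamma x^\top KGKx$, and the last term is nonnegative. If $c$ is an eigenvalue of $C_i$, the corresponding eigenvalue of $M-\gamma KC$ is

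$$2d_ic-(c-1)(1+\gamma c).$$

This is positive if $c\le1$. If $c>1$, Lemma 3.1(a) gives $d_ic\ge c-1$, so it is at least $(c-1)(1-\gamma c)>0$. Thus $\Psi$ is positive definite.

**Decrease.** The diagonal blocks of $H$ vanish, so $\mathbb EP=\frac mnI$ and $\mathbb E[PHP]=\frac mn\beta H$. Using $(KHK-K)x=K\delta$, we obtain

$$\frac n{m\omega}\big(\mathbb E\Psi(x^+)-\Psi(x)\big)=2x^\top M\delta+\delta^\top\big(\omega M+\gamma(2-\omega)K+\gamma\omega\beta KHK\big)\delta. \tag{B.2}$$

Here $\omega M+\gamma(2-\omega)K=2\omega DC+\sigma K$.

Let $|K|=(K^2)^{1/2}$. Lemmas 3.1(c) and 3.2 give

$$\big\||K|^{1/2}G|K|^{1/2}\big\|=\big\|G^{1/2}|K|G^{1/2}\big\|\le\Lambda_n,$$

and hence $KHK\preceq KGK\preceq\Lambda_n|K|$. Also $K+|K|\preceq2DC$, by Lemma 3.1(a) and commutativity. The matrix in parentheses in (B.2) is therefore at most

$$2\omega DC+\sigma(K+|K|)\preceq\tfrac25DC.$$

By (3.1), the right side of (B.2) is at most $-2\delta^\top D(I-C/5)\delta$. This is negative for $x\ne0$. By homogeneity, $\mathbb E\Psi(x^+)\le r\Psi(x)$ for some $r<1$.

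**Return to (2.3).** Start from $x=0$ and $e=u^{(0)}$, and iterate

$$x^+=x+\omega P(HKx-x+He),\qquad e^+=e-\omega Pe.$$

Then $u=Kx+e$ follows (2.3). Here $e$ is indexed by all sites. The deleted coordinates of $x$ play no role, because $K_i=0$ there.

The quantity $\mathbb E\|e^{(k)}\|^2$ decays geometrically. By Minkowski's inequality, for some constant $A$,

$$\sqrt{\mathbb E\Psi(x^{(k+1)})}\le\sqrt{r\,\mathbb E\Psi(x^{(k)})}+A\sqrt{\mathbb E\|e^{(k)}\|^2}.$$

So $\mathbb E\|u^{(k)}\|^2$ decays geometrically as well. The simplified condition follows from $(2-\omega)(1-5\omega)\ge2-11\omega$. ∎

### B.5 Proof of Theorem 3.2: Gauss–Seidel

All implied constants in this proof are universal.

**A weighted norm.** Let $B=6D-K$ and $\|x\|_B^2=x^*Bx$. Lemma 3.1 gives $K\preceq5D$, and therefore

$$D\preceq B,\qquad-B\preceq K\preceq5B,\qquad0\prec M\preceq5B. \tag{B.3}$$

A positive semidefinite $2\times2$ matrix is at most twice its diagonal part. Since $(K_i)_{11}=0$,

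$$B_i\preceq\tilde B_i:=\operatorname{diag}\big(12d_i,\ (12+2\ell_n)d_i+2/n\big).$$

As in B.2, the matrix $\tilde B^{1/2}L\tilde B^{1/2}$ splits into two summands.

- The first is the strictly lower triangular part of a matrix of norm at most $12$. Taking this part increases the norm by a factor $O(\ln n)$ at most (Kwapień & Pełczyński, 1970). Oswald (1994) used this bound to study successive over-relaxation.
- The second is the strictly lower triangular part of a matrix of norm at most $14+2\ell_n$. That matrix has nonnegative entries, so truncation does not increase its norm.

Each summand thus has norm $O(\ln n)$, and $\|B^{1/2}LB^{1/2}\|=O(\ln n)$. With (B.3) and $H=L+L^\top$, this yields

$$\|LKx\|_B+\|HKx\|_B=O(\ln n)\,\|x\|_B. \tag{B.4}$$

**Reduction to the unit circle.** Write $\lambda=1+\omega\zeta$. Moving $K$ to the right in (2.4) does not change the determinant. So $\chi(\lambda,\lambda)=0$ if and only if some $x\ne0$ satisfies

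$$\delta=\zeta(x-e),\qquad\text{where }\delta=HKx-x,\quad e=\omega LKx. \tag{B.5}$$

These $\zeta$ are the eigenvalues of $(I-\omega LK)^{-1}(HK-I)$. This matrix is continuous in $\omega$, because $LK$ is nilpotent. By Lemma 3.3, all roots satisfy $|\lambda|<1$ when $\omega$ is small enough, depending on the model. It therefore suffices to exclude $|\lambda|=1$ whenever $\varepsilon:=\omega\ln n$ is below a universal constant.

**No root lies on the circle.** Suppose that $|\lambda|=1$ and $\|x\|_B=1$. Then $\zeta\ne0$ by Lemma 3.3. By (B.4) and (B.5), $\|e\|_B=O(\varepsilon)$ and $|\zeta|=O(\ln n)$. From $|1+\omega\zeta|=1$ we get

$$|\operatorname{Re}\zeta|=\omega|\zeta|^2/2=O(\varepsilon)|\zeta|,\qquad\text{so}\quad|\operatorname{Im}\zeta|\ge|\zeta|/2.$$

The number $x^*K\delta=x^*(KHK-K)x$ is real, and it equals $\zeta(x^*Kx-x^*Ke)$. Taking imaginary parts gives $x^*Kx=O(\varepsilon)$. Since $x^*Bx=1$, it follows that $x^*Dx=\frac16+O(\varepsilon)$.

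Lemma 3.1 gives $S\succeq c_0(DC-K)\succeq c_0(c_0D-K)$. We can now estimate the three terms of (3.1):

$$x^*Sx\ge\frac{c_0^2}6-O(\varepsilon),\qquad\delta^*D\delta=|\zeta|^2\Big(\frac16+O(\varepsilon)\Big),$$

$$\operatorname{Re}\,x^*M\delta=(\operatorname{Re}\zeta)\,x^*Mx-\operatorname{Re}(\zeta\,x^*Me)=O(\varepsilon)|\zeta|.$$

Thus $c_0^2+|\zeta|^2\le O(\varepsilon)(1+|\zeta|^2)$, which is impossible for small $\varepsilon$. ∎

### B.6 Proof of Theorem 3.3: site-wise step sizes

Let $\Omega$ be block diagonal with blocks $\omega_iI_2$. The iteration matrix $I+\Omega(KH-I)$ is similar to the transpose of $I+\Omega(HK-I)$. So we may study $x^+=x+\Omega\delta$.

By (3.1), the form $x^\top\Omega^{-1}Mx$ changes by at most $\delta^\top(\Omega M-2D)\delta$. Since

$$M_i=2d_iI-(1-2d_i)K_i\preceq(2d_i+\|K_i\|)I,$$

this change is negative for $x\ne0$. ∎

## C Proofs in Section 4

### C.1 Models with a prescribed fixed point

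Choose unit vectors $a_i$ and densities $f_i\propto q_{\setminus i}t_i$ with mean $0$ and variance $1$, where $q_{\setminus i}$ is a Gaussian of precision $1-d_i$. Suppose that $\sum_id_i<1$. Set $g_i=\ln(\varphi/q_{\setminus i})$, and take the prior proportional to

$$\mathcal N(w;0,I)\exp\Big(-\sum_ig_i(a_i^\top w)\Big).$$

Its precision is $I-\sum_id_ia_ia_i^\top\succ0$. By construction, $(g_i)$ is a fixed point with $q=\mathcal N(0,I)$ and tilted densities $f_i$.

To obtain probit sites, standardize the density proportional to $\varphi(s)\Phi\big((z-\rho s)/\sqrt{1-\rho^2}\big)$, where $0<\rho<1$. Before standardization its moment generating function is $e^{y^2/2}\Phi(z-\rho y)/\Phi(z)$. Therefore

$$d=-\rho^2(\ln\Phi)''(z),\qquad\kappa_j=\frac{(-\rho)^j(\ln\Phi)^{(j)}(z)}{(1-d)^{j/2}}\quad(j=3,4).$$

We use two members of this family.

**Weak sites.** Let $z\to\infty$ with $\rho=1-1/z$. Then $(\ln\Phi)^{(j)}(z)\sim(-z)^{j-1}\varphi(z)$. By continuity every small $d>0$ occurs, and $z^2\sim2\ln(1/d)$. The matrix $K_-$ of such a site satisfies

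$$b:=-(K_-)_{22}\sim d\ln(1/d),\qquad\|K_-\|\sim b. \tag{C.1}$$

**Amplifying sites.** Take $z=0$ and $\rho=1/4$, and denote the resulting matrices by $C_+$ and $K_+$. Here $d=1/(8\pi)$. Since $(\ln\Phi)^{(4)}(0)=8(\pi-3)/\pi^2$, we have $b_+:=(K_+)_{22}>0$.

### C.2 Proof of Theorem 4.1: Jacobi and random batches

Take $p=1$, $a_i=1$, and $n$ weak sites with $d=1/(n+1)$. On vectors $(y,\dots,y)$, the matrix $KH$ acts as $(n-1)K_-$. By (C.1) it has a real eigenvalue

$$\nu\le-(n-1)b=-(1+o(1))\ln n.$$

The mean of (2.3) evolves by the matrix $I+\frac{m\omega}n(KH-I)$. Its eigenvalue $1-\frac{m\omega}n(1-\nu)$ is less than $-1$ once $\omega>2n/(m(1-\nu))$. ∎

### C.3 Proof of Theorem 4.2: Gauss–Seidel

**Transfer matrices.** Let $\mathcal H$ be the complexification of $\mathbb R^3\oplus\mathrm{Sym}(3)$. We extend its Euclidean–Frobenius inner product bilinearly. Define $E_i:\mathbb C^2\to\mathcal H$ by $E_iy=(y_1a_i,\,y_2a_ia_i^\top)$, so that $E_i^\top E_j=G_{ij}$. For $\operatorname{Re}\zeta>0$, put $\lambda=1+\omega\zeta$ and

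$$T_i=I+\omega\zeta\,E_i(\zeta I+C_i)^{-1}K_iE_i^\top.$$

We claim that if $T_n\cdots T_1v_0=\lambda v_0$ with $v_0\ne0$, then $\chi(\lambda,\lambda)=0$.

To see this, set $v_i=T_iv_{i-1}$ and $u_i=(\zeta I+C_i)^{-1}K_iE_i^\top v_{i-1}$. Then $v_i-v_{i-1}=(\lambda-1)E_iu_i$. Summing over $i$ gives $v_0=\sum_jE_ju_j$, so $u\ne0$. It follows that

$$E_i^\top v_{i-1}=u_i+((\lambda L+L^\top)u)_i.$$

Hence $(1+\zeta)u=K(\lambda L+L^\top)u$, which proves the claim. Since $|\lambda|>1$, it is enough to find such a $\zeta$.

**The model.** Let $e_0,e_1,e_2$ be an orthonormal basis of $\mathbb R^3$. We will fix constants $\alpha,\Gamma>0$ and an integer $N\ge3$, all independent of $\omega$. Put

$$\epsilon=\sqrt{\alpha\omega},\qquad d=e^{-4N\Gamma/\omega},\qquad n_0=\lceil\Gamma/(2\omega b)\rceil,$$

with $b$ as in (C.1). For $j=1,\dots,N$, let $\phi_j=2\pi j/N$ and

$$\bar a_j=\cos(\epsilon/\sqrt2)\,e_0+\sin(\epsilon/\sqrt2)\,(\cos\phi_j\,e_1+\sin\phi_j\,e_2).$$

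The sweep begins with $N$ groups. Group $j$ has $2n_0$ weak sites with share $d$, and their directions alternate between $\bar a_j$ and $-\bar a_j$. The sweep ends with eight amplifying sites, with directions $(\pm e_0\pm e_k)/\sqrt2$ for $k=1,2$.

As $\omega\to0$ we have $2n_0Nd\to1/4$, so $\sum_id_i\to1/4+1/\pi<1$. Thus C.1 applies for small $\omega$, and $n=2n_0N+8\le e^{4N\Gamma/\omega}$.

**The limit $\omega\to0$.** All error terms below are locally uniform on $\operatorname{Re}\zeta>0$. Consider the following unit vectors of $\mathcal H$:

$$A_0=e_0e_0^\top,\qquad U_k=\frac{e_0e_k^\top+e_ke_0^\top}{\sqrt2},\qquad F_j=\cos\phi_j\,U_1+\sin\phi_j\,U_2,$$

$$A_j=\bar a_j\bar a_j^\top=A_0+\epsilon F_j+O(\epsilon^2).$$

Let $\Pi_jv=\langle A_j,v\rangle A_j$. In a pair of weak sites with opposite directions, the off-diagonal entries of $K_-$ cancel to first order. The transfer matrix of the pair is

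$$I-\frac{2\omega b\zeta}{1+\zeta}\Pi_j+O(\omega b^2).$$

Raising this to the power $n_0$, we find that group $j$ has transfer matrix

$$I-(1-\theta)\Pi_j+O(b),\qquad\theta=\exp\Big(-\frac{\Gamma\zeta}{1+\zeta}\Big).$$

Here $|\theta|<1$, and $b=O(\epsilon^3)$ because $d$ is exponentially small.

Write a vector of $\mathcal H$ as $\epsilon\xi A_0+y$ with $y\perp A_0$. Group $j$ maps $(\xi,y)$ to

$$\xi'=\theta\xi-(1-\theta)\langle F_j,y\rangle+O(\epsilon),\qquad y'=y+\epsilon^2(\xi'-\xi)F_j+O(\epsilon^3).$$

The eight amplifying sites together map $(\xi,y)$ to $\big(\xi+O(\epsilon),\ y+\omega Q(\zeta)y+O(\epsilon^3)\big)$. Here $Q(\zeta)$ is the compression to $A_0^\perp$ of $\zeta\sum E_i(\zeta I+C_+)^{-1}K_+E_i^\top$, summed over these sites. Summing over the signs gives

$$Q(\zeta)U_k=2\zeta\,[(\zeta I+C_+)^{-1}K_+]_{22}\,U_k,\qquad k=1,2.$$

Let $(\xi^{\rm end},y^{\rm end})$ be the image of $(\xi_0,y)$ after a whole sweep, and define

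$$W_\omega(\zeta)(\xi_0,y)=\big(\xi^{\rm end}-\lambda\xi_0,\ (y^{\rm end}-\lambda y)/\omega\big).$$

We need $W_\omega(\zeta)$ to be singular for some $\zeta$. These holomorphic matrix functions converge locally uniformly to

$$W(\zeta)(\xi_0,y)=\Big(\xi_N-\xi_0,\ \ \alpha\sum_{j=1}^N(\xi_j-\xi_{j-1})F_j+Q(\zeta)y-\zeta y\Big),$$

where $\xi_j=\theta\xi_{j-1}-(1-\theta)\langle F_j,y\rangle$.

As $\zeta\to+\infty$, every term of $W$ except $-\zeta y$ stays bounded, and the top-left entry $\theta^N-1$ tends to $e^{-N\Gamma}-1\ne0$. So $\det W$ is not identically zero. By Hurwitz's theorem, it suffices to find a zero of $\det W$ with $\operatorname{Re}\zeta>0$.

**A rotating mode.** Let $\tau=e^{2\pi\mathrm i/N}$, and choose

$$y=U_1+\mathrm iU_2,\qquad\xi_0=-\frac{1-\theta}{1-\theta\bar\tau}.$$

Then $\langle F_j,y\rangle=\tau^j$, $\xi_j=\xi_0\tau^j$ and $\sum_j\tau^jF_j=\frac N2y$. Consequently $W(\zeta)(\xi_0,y)=\big(0,(\psi(\zeta)-\zeta)y\big)$, where

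$$\psi(\zeta)=2\zeta\,[(\zeta I+C_+)^{-1}K_+]_{22}-\frac{\alpha N(1-\bar\tau)}2\cdot\frac{1-\theta}{1-\theta\bar\tau}.$$

Consider the closed disk of radius $b_+$ around $\zeta_0=2b_+-\mathrm i\pi\alpha$. It lies in $\operatorname{Re}\zeta>0$. Fix the constants in the following order.

1. Take $\alpha$ so large that the first term of $\psi$ is within $b_+/4$ of $2b_+$ on the disk.
2. Take $N$ so large that $\alpha N(1-\bar\tau)/2$ is within $b_+/4$ of $\mathrm i\pi\alpha$.
3. Take $\Gamma$ so large that replacing $\theta$ by $0$ changes $\psi$ by at most $b_+/4$ on the disk.

Then $|\psi-\zeta_0|<b_+$ on the disk. By Rouché's theorem, $\zeta-\psi(\zeta)$ has a zero inside it. This proves the theorem with $c_2=4N\Gamma$. ∎

### C.4 Proof of Theorem 4.3: one random site

Take $p=1$ and $a_i=1$, and let $Z$ be standard normal.

Let $f_1$ be the standardized law of $Z$ given $Z\ge z$. As $z\to\infty$, its moments tend to those of the centered exponential law, so $c:=(C_1)_{22}\to4$. Fix $z$ with $\omega c>2$.

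For $i\ge2$, let $f_i$ be the standardized law of $Z$ given $|Z|\le z'$. Its share is $d=2z'\varphi(z')/(2\Phi(z')-1)$, and we choose $z'$ so that $d=(1-d_1)/n$. Before standardization, its fourth cumulant is $-(z'^2-3)d-3d^2$. Hence $K_i=\operatorname{diag}(0,-b)$ with $b\sim d\ln(1/d)$. In particular, $g:=(n-1)b\to\infty$ and $nb^2\to0$.

Start (2.3) from $u_1=(0,1)$ and $u_i=0$ for $i\ge2$. The first coordinates of $u_2,\dots,u_n$ remain zero. Let $y_i$ be the second coordinate of $u_i$, and put $s=\sum_iy_i$ and $Y=\sum_{i\ge2}y_i^2$. The possible updates are

$$y_1\leftarrow(1-\omega c)y_1+\omega(c-1)s,\qquad y_i\leftarrow(1-\omega(1-b))y_i-\omega bs\quad(i\ge2).$$

Let $\mathcal L$ denote $n$ times the expected change in one step. Since $|1-\omega c|>1$ and $1/2<\omega\le1$, there are constants $\eta,A>0$, independent of $n$, such that for large $n$

$$\mathcal Ly_1^2\ge\eta y_1^2-As^2,\qquad\mathcal LY\le-\tfrac14Y+2nb^2s^2,\qquad\mathcal Ls^2\le-gs^2+A(y_1^2+s^2)+2Y.$$

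The first bound is Young's inequality, and the second follows from convexity of the square. For the third, the increments $\Delta_i=-\omega((1-b)y_i+bs)$ satisfy

$$\sum_{i\ge2}\Delta_i=-\omega\big((1-b)(s-y_1)+gs\big),\qquad\sum_{i\ge2}\Delta_i^2\le2Y+2nb^2s^2.$$

Put $\alpha=\min\{1/2,\eta/A\}$ and $V=y_1^2-\alpha(s^2+8Y)$. Then, for large $n$,

$$\mathcal LV\ge(\alpha g-A-\alpha A-16\alpha nb^2)\,s^2\ge0.$$

Initially $V=1-\alpha\ge1/2$. Hence $\mathbb Ey_1^2\ge1/2$ at all times, and the fixed point is not stable. ∎
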